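\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,mathtools,amssymb,amsthm,enumitem,booktabs,tabularx}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\supp}{supp}
\newcommand{\pa}{\operatorname{Pa}}
\newcommand{\an}{\operatorname{An}}
\newcommand{\E}{\mathbb E}
\newcommand{\hE}{\widehat{\mathbb E}}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\bX}{\mathbf X}
\newcommand{\bW}{\mathbf W}
\title{Gaussian Replacement for a Short Proof of Hold-Out DAG Recovery}
\author{Claude}
\date{Autonomous unpublished manuscript}
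\begin{document}
\maketitle

\begin{abstract}
The HOST algorithm of Shin, Kang, Lee, and Park learns a Gaussian DAG with $p$ nodes and maximum indegree $d$ from order $d\log p$ observations, but the proof of this guarantee is long. Its hardest part controls a sum of dependent least-squares fits through two vector martingales, maximal inequalities, and a further supermartingale. We give a short proof that needs none of these. The error to be controlled is affine in the contribution of each node, so these contributions can be exchanged for independent Gaussian vectors, one node at a time. What remains is an explicit Gaussian integral. For the ordering step, one classical singular-value bound supplies every probability estimate. We obtain the ordering, parent, and exact recovery theorems at full strength for the unchanged algorithm, with explicit constants and a slightly weaker sample-size condition.
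\end{abstract}

\section{Introduction}

A Gaussian linear model on a directed acyclic graph (DAG) determines its graph when the error variances are equal \citep{peters2014}, and more generally when suitable conditional variances are separated. Algorithms for this setting build an ordering from one end. Forward search over candidate parent sets needs few observations, but its cost is exponential in an indegree bound \citep{chen2019,gao2022}. Backward elimination takes polynomial time, but its sample size is governed by the degree of the moral graph \citep{ghoshal2018,park2021}. \citet{daskalakis2025} give a polynomial-time forward method with sample size of order $d^4\log p$.

\citet{shin2026} reach order $d\log p$ in polynomial time with HOST (Hold-Out Ordering and Structural Thresholding). HOST orders the nodes by hold-out Lasso scores, then rebuilds direct effects from estimated total effects and thresholds them. Their proof of exact recovery is the only one we know.

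The main difficulty is the error of a rebuilt direct effect. This error involves a least-squares fit at each of possibly many ancestors, and the design of one fit contains the noise of others. \citet[Lemmas~B.11 and~B.12]{shin2026} expose the noise from the first node to the last. The resulting martingale has a random variance, which depends on the paths of two other, vector-valued martingales. Those paths are bounded through exponential moments of squared norms and Doob's inequality, and the bounds are then fed into an exponential supermartingale.

Our proof never estimates this variance. The error is affine in the block of variables that belongs to any one node. Working from the last node to the first, we can therefore exchange each block for an independent Gaussian vector without decreasing the exponential moment. Table~\ref{tab:comparison} compares the two proofs. The paper makes three contributions.
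\begin{itemize}[leftmargin=1.1em]
\item \textbf{Parent recovery by one replacement.} One conditioning argument and one Gaussian integral take the place of the martingale analysis.
\item \textbf{Ordering recovery from one inequality.} The bound on the extreme singular values of a Gaussian matrix controls the noise, the restricted eigenvalues, and the hold-out lower tail.
\item \textbf{No loss of strength.} The algorithm, assumptions, and success probabilities are those of \citet{shin2026}. One term of the sample size now involves the largest error variance instead of the largest marginal variance.
\end{itemize}

\begin{table}[t]
\centering\small
\caption{Tools used in the two proofs of exact recovery for HOST.}
\label{tab:comparison}
\begin{tabularx}{\linewidth}{@{}l>{\raggedright\arraybackslash}X>{\raggedright\arraybackslash}p{0.29\linewidth}@{}}
\toprule
Step & \citet{shin2026} & This paper\\
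\midrule
Reconstruction error & Two vector martingales, exponential moments of their squared norms, Doob's inequality, a supermartingale with random variance & Replacement (Lemma~\ref{lem:replace})\\
Noise terms & Chi-square and Gaussian product tails & Singular values (Lemma~\ref{lem:sv})\\
Restricted eigenvalues & Gordon's theorem on a cone, Gaussian width & The same event, and sampling\\
Hold-out lower tail & Laplace transform of a noncentral chi-square & A projection and Lemma~\ref{lem:sv}\\
\bottomrule
\end{tabularx}
\end{table}

The tools themselves are known. Replacing variables one at a time goes back to \citet{lindeberg1922}. \citet{ziemann2025} uses it on exponential moments to remove decoupling from the proof of the Hanson--Wright inequality by \citet{rv2013}, and Lemma~\ref{lem:replace} is his argument for adapted vectors. The passage from sparse vectors to a cone by Maurey's sampling method is the transfer principle of \citet{oliveira2013}; see also \citet{rz2013}. The Lasso calculation is standard \citep{bickel2009}. From \citet{shin2026} we keep the one-sided score comparison, the auxiliary run on the nondescendants of a node, the expansion of the reconstruction error, the use of sign symmetry for truncated local fits, and the final thresholding induction. All of these are proved below, and no result of their paper is assumed.

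\section{Preliminaries}

\subsection{Notation}
Let $G$ be a DAG on $V=\{1,\ldots,p\}$, where $p\ge2$. The parents and proper ancestors of $j$ are $\pa(j)$ and $\an(j)$, and $d=\max_j|\pa(j)|$. A set is \emph{ancestral} if it contains the parents of all its members. An ordering is \emph{compatible} if it lists parents before children. We write $\|\cdot\|$, $\|\cdot\|_1$, and $\|\cdot\|_F$ for the Euclidean, $\ell_1$, and Frobenius norms.

\subsection{Gaussian Linear DAG Models}
\paragraph{Model.}
The vector $X\sim N(0,\Sigma)$ satisfies
\[
X_j=\sum_{k\in\pa(j)}B_{kj}X_k+\varepsilon_j\qquad(j\in V),
\]
where the errors $\varepsilon_j\sim N(0,\sigma_j^2)$ are independent, $\sigma_j>0$, and $B_{kj}\ne0$ exactly when $k\in\pa(j)$. The matrix of total effects $\Gamma=(I-B)^{-1}$ has $\Gamma_{jj}=1$, and $\Gamma_{aj}=0$ for $a\notin\an(j)\cup\{j\}$. Since $X=\Gamma^\top\varepsilon$ and $\Omega=\Sigma^{-1}=(I-B)\diag(\sigma_k^{-2})(I-B)^\top$,
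\begin{equation}\label{eq:energy}
\Sigma_{jj}=\sum_a\Gamma_{aj}^2\sigma_a^2,\qquad
\Omega_{ii}=\sum_k(I-B)_{ik}^2/\sigma_k^2.
\end{equation}
The $n\times p$ matrices $\bX$ and $\bW$ hold $n$ independent copies of $X$ and the corresponding errors. Their columns are $\bX_j$ and $\bW_j$. Let $\Sigma_{\max}$ and $\Omega_{\max}$ be the largest diagonal entries of $\Sigma$ and $\Omega$, and let $\sigma_{\max}=\max_j\sigma_j$. Let $B_{\min}$ be the smallest nonzero $|B_{kj}|$, or $+\infty$ if $G$ has no edges.

\paragraph{Identifiability.}
Given an ancestral set $S$, a node $j\notin S$ is a \emph{source} if $\pa(j)\subseteq S$ and a \emph{nonsource} otherwise. The following is Assumption~1 of \citet{shin2026}.

\begin{assumption}[Margin]\label{as:margin}
For some $\tau_\star>0$ and every ancestral $S$ that leaves a nonsource,
\[
\min_{k\text{ nonsource}}\Var(X_k\mid X_S)\ge\min_{j\text{ source}}\Var(X_j\mid X_S)+\tau_\star.
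\]
\end{assumption}

Let $U_f$ be the set obtained from $V$ by deleting $f$ and its descendants. It is the largest ancestral set that omits $f$, and $X_{U_f}$ is independent of $\varepsilon_f$. Its only source is $f$, whose conditional variance is $\sigma_f^2$. Assumption~\ref{as:margin} therefore gives
\begin{equation}\label{eq:margin}
\Var(X_k\mid X_{U_f})\ge\sigma_f^2+\tau_\star\qquad\text{whenever }f\in\an(k).
\end{equation}

\section{Gaussian Replacement for Parent Recovery}\label{sec:idea}

\subsection{Structure of the Reconstruction Error}
Suppose $n>d$, and regress $\bX_k$ on its true parents by least squares. Denote the coefficients by $B^\circ_{ik}$, with $B^\circ_{ik}=0$ for $i\notin\pa(k)$, and the residual by $r_k$. Almost surely the design has full column rank and $r_k\ne0$. We will see that, until HOST makes a mistake, it reconstructs $B_{ij}$ with error
\begin{equation}\label{eq:H}
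H_{ij}=\frac{r_i^\top\bX_j}{\|r_i\|^2}-\sum_{k\in\an(j)}B^\circ_{ik}\frac{r_k^\top\bX_j}{\|r_k\|^2}-B_{ij}.
\end{equation}

\begin{proposition}[Expansion of the Error]\label{prop:expand}
Fix $i\ne j$ and let $K=\an(j)\cup\{i\}$. For $k\in V$, put
\[
b_k=(I-B)_{ik},\qquad e_k=B_{ik}-B^\circ_{ik},\qquad u_k=(b_k+e_k)\,r_k/\|r_k\|^2.
\]
Then
\begin{equation}\label{eq:expand}
H_{ij}=\sum_{k\in K}\Gamma_{kj}e_k+\sum_{k\in K}\sum_{a\in V\setminus\{k\}}\Gamma_{aj}\,u_k^\top\bW_a.
\end{equation}
\end{proposition}

Appendix~\ref{app:expand} contains the proof. Assign the block $(u_k,\bW_k,e_k)$ to node $k$. No term of \eqref{eq:expand} multiplies two entries of the same block, so $H_{ij}$ is affine in each block when the others are held fixed.

\subsection{Replacing One Node at a Time}
For a function of this kind, a conditional bound on linear forms is enough to remove all dependence between the blocks.

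\begin{lemma}[Gaussian Replacement]\label{lem:replace}
Let $\xi_1,\ldots,\xi_p$ be random vectors adapted to a filtration $(\mathcal F_k)_{k=0}^p$. Let $\zeta_1,\ldots,\zeta_p$ be Gaussian vectors, independent of one another and of $\mathcal F_p$. Suppose that, almost surely, the conditional law of each $\xi_k$ satisfies
\begin{equation}\label{eq:dominate}
\E[\exp(x^\top\xi_k)\mid\mathcal F_{k-1}]\le\E\exp(x^\top\zeta_k)\qquad\text{for all }x.
\end{equation}
If $F$ is affine in each of its $p$ arguments separately, then
\[
\E\exp F(\xi_1,\ldots,\xi_p)\le\E\exp F(\zeta_1,\ldots,\zeta_p).
\]
\end{lemma}

Appendix~\ref{app:replace} contains the proof. After replacement, \eqref{eq:expand} becomes a linear form plus a bilinear form in independent Gaussian vectors. The two identities in \eqref{eq:energy} show that each has variance $O(\Sigma_{jj}\Omega_{ii}/n)$, however many ancestors contribute.

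\section{The Algorithm and Its Guarantees}

We recall HOST from \citet{shin2026}. Its ordering step never consults the estimated parents, so we describe the two steps in turn. The inputs are a penalty $\lambda>0$, thresholds $\tau_j>0$, and a number $\delta\in[0,1)$. As in the original theorems, $n=2m$ is even and the rows are split, independently of their values, into two folds $\bX^{(1)},\bX^{(2)}$ of size $m$. We condition on the split and write $\bar\ell=3-\ell$.

\paragraph{Ordering step.}
For $S\subset V$, $j\notin S$, and $\ell\in\{1,2\}$, define the fit and its hold-out loss by
\[
\widehat\theta^{(\ell)}_{j,S}=\argmin_{\theta\in\R^p:\ \supp\theta\subseteq S}
\Bigl\{\frac{\|\bX^{(\ell)}_j-\bX^{(\ell)}\theta\|^2}{2m}+\lambda\|\theta\|_1\Bigr\},
\qquad
L^{(\ell)}_{j,S}=\frac{\|\bX^{(\bar\ell)}_j-\bX^{(\bar\ell)}\widehat\theta^{(\ell)}_{j,S}\|^2}{m}.
\]
When the entries of a design have a joint density, the Lasso minimizer is almost surely unique for every response \citep[Lemma~4]{tibshirani2013}. Each fit is thus a measurable function of $\bX^{(\ell)}_S$ and $\bX^{(\ell)}_j$. Starting from $S=\emptyset$, HOST repeatedly appends the node $j\notin S$ with the smallest \emph{score} $(L^{(1)}_{j,S}+L^{(2)}_{j,S})/2$, breaking ties by label. The result is an ordering $\widehat\pi$.

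\paragraph{Parent step.}
The nodes $j$ are treated in the order $\widehat\pi$. Each earlier node $k$ already has an estimated parent set $\widehat T_k$. Regressing $\bX_k$ on $\bX_{\widehat T_k}$ by minimum-norm least squares gives coefficients $\widehat B_{ik}$, which vanish for $i\notin\widehat T_k$, and a residual $\widehat r_k$. Put $\widehat\Gamma_{kj}=\widehat r_k^\top\bX_j/\|\widehat r_k\|^2$, with $0/0=0$. HOST sets $\widehat T_j=\widehat Q_j=\emptyset$ and visits the earlier nodes $i$ from the latest to the earliest. At $i$ it computes
\begin{equation}\label{eq:statistic}
\widehat B^{\rm res}_{ij}=\widehat\Gamma_{ij}-\sum_{k\in\widehat Q_j}\widehat B_{ik}\widehat\Gamma_{kj},
\qquad
\widetilde B_{ij}=\widehat B^{\rm res}_{ij}+\clip_{\delta\tau_j}\bigl(\check\theta_{ij}-\widehat B^{\rm res}_{ij}\bigr),
\end{equation}
where $\clip_t$ is the projection onto $[-t,t]$. It adds $i$ to $\widehat T_j$ if $|\widetilde B_{ij}|>\tau_j$. It then adds $i$ to $\widehat Q_j$ if $i\in\widehat T_k$ for some $k\in\widehat Q_j\cup\{j\}$. The output $\widehat G$ has parent sets $\widehat T_j$. In HOST the numbers $\check\theta_{ij}$ are coordinatewise refits of the averaged Lasso coefficients. Our results hold for any values of them.

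\subsection{Theoretical Guarantees}
Write
\[
\kappa=\frac{\Sigma_{\max}}{\lambda_{\min}(\Sigma)}\ge1,\qquad
\rho=1+\frac{\sigma_{\max}^2}{\tau_\star},\qquad
\nu=\sqrt{\frac{\Sigma_{\max}\Omega_{\max}}{n}}.
\]
The numerical constants below are not optimized.

\begin{theorem}[Ordering Recovery]\label{thm:order}
Let Assumption~\ref{as:margin} hold, and take $\lambda=c\,\sigma_{\max}\sqrt{\Sigma_{\max}\log p/n}$ with $c\ge70$. If $n\ge200c^2(d\kappa\rho+\rho^2)\log p$, then $\widehat\pi$ is compatible with probability at least $1-p^{-2}$.
\end{theorem}

The proof, in Appendix~\ref{app:order}, bounds source scores from above and nonsource scores from below, and then rules out a first mistake.

\begin{theorem}[Parent Recovery]\label{thm:parent}
Suppose that $n\ge140(d+\log p)$ and
\begin{equation}\label{eq:thresholds}
\frac{140}{1-\delta}\,\nu\sqrt{\log p}\le\tau_j<\frac{B_{\min}}2\qquad(j\in V).
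\end{equation}
On an event of probability at least $1-p^{-2}$, the parent step returns $G$ from every compatible ordering. In particular, any data-dependent ordering $\widehat\pi$ satisfies
\[
\P\{\widehat G\ne G\}\le\P\{\widehat\pi\text{ is not compatible}\}+p^{-2}.
\]
\end{theorem}

Appendix~\ref{app:parent} derives this from Proposition~\ref{prop:expand} and Lemma~\ref{lem:replace}. The two theorems together give the main result, as checked in Appendix~\ref{app:main}.

\begin{theorem}[Exact DAG Recovery]\label{thm:main}
Let Assumption~\ref{as:margin} hold. Take $\lambda$ as in Theorem~\ref{thm:order} and $\tau_j=c_j\nu\sqrt{\log p}$, where $140/(1-\delta)\le c_j\le\bar c$. If
\begin{equation}\label{eq:rate}
n\ge C\left[\frac{d\Sigma_{\max}}{\lambda_{\min}(\Sigma)}\Bigl(1+\frac{\sigma_{\max}^2}{\tau_\star}\Bigr)
+\Bigl(1+\frac{\sigma_{\max}^2}{\tau_\star}\Bigr)^2
+\frac{\Sigma_{\max}\Omega_{\max}}{B_{\min}^2}\right]\log p
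\end{equation}
with $C=\max\{200c^2,5\bar c^2\}$, then $\P\{\widehat G=G\}\ge1-2p^{-2}\ge1-p^{-1}$.
\end{theorem}

\subsection{Comparison with the Original Guarantees}
Theorems~\ref{thm:order}--\ref{thm:main} imply Theorems~4.1--4.3 of \citet{shin2026}. The tuning parameters have the same orders, and \eqref{eq:thresholds} spells out their threshold and signal conditions. The one difference is the middle term of \eqref{eq:rate}, which is $(1+\Sigma_{\max}/\tau_\star)^2$ in their ordering and exact recovery theorems. Ours is no larger, because $\sigma_{\max}^2\le\Sigma_{\max}$. With a common error variance $\sigma^2$ and $\tau_\star=\sigma^2B_{\min}^2$, it equals $(1+B_{\min}^{-2})^2$ and does not involve $\Sigma_{\max}/\sigma^2$. The running time is unaffected, since the algorithm is the same.

\section{Conclusion}
The recovery guarantee for HOST follows from a singular-value bound and a replacement argument. The dependence between local regressions need not be tracked along the ordering, because the reconstruction error is affine in the contribution of each node. Gaussianity enters the replacement only through the verification of \eqref{eq:dominate}, where a least-squares coefficient must be conditionally independent of its residual. A substitute for this independence would be the main step toward parent recovery under other error laws.

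\appendix
\section{Proofs for the Expansion and the Replacement Lemma}

\subsection{Proof of Proposition~\ref{prop:expand}}\label{app:expand}
\begin{proof}
Since $b_k+e_k=(I-B^\circ)_{ik}$ and $B^\circ_{ii}=0$, definition \eqref{eq:H} reads $H_{ij}=\sum_{k\in K}u_k^\top\bX_j-B_{ij}$. Substitute $\bX_j=\sum_a\Gamma_{aj}\bW_a$. The terms with $a\ne k$ form the double sum in \eqref{eq:expand}. The residual $r_k$ is an orthogonal projection of $\bW_k$, so $u_k^\top\bW_k=b_k+e_k$, and the terms with $a=k$ add up to $\sum_{k\in K}\Gamma_{kj}(b_k+e_k)$. Finally, the $(i,j)$ entry of $(I-B)\Gamma=I$ says that $\sum_{k\in K}b_k\Gamma_{kj}-B_{ij}=0$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:replace}}\label{app:replace}
\begin{proof}
Condition on $\mathcal F_{k-1}$ and $\zeta_{k+1},\ldots,\zeta_p$. Then $y\mapsto F(\xi_1,\ldots,\xi_{k-1},y,\zeta_{k+1},\ldots,\zeta_p)$ is a fixed affine function. By independence, $\xi_k$ keeps its conditional law given $\mathcal F_{k-1}$, and $\zeta_k$ keeps its law. Applying \eqref{eq:dominate} and taking expectations gives
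\[
\E\exp F(\xi_1,\ldots,\xi_k,\zeta_{k+1},\ldots,\zeta_p)\le\E\exp F(\xi_1,\ldots,\xi_{k-1},\zeta_k,\ldots,\zeta_p).
\]
Chain these inequalities for $k=p,\ldots,1$.
\end{proof}

\section{Proofs of the Recovery Guarantees}

\subsection{Auxiliary lemma}
Apart from the scalar Gaussian tail, we import a single concentration inequality.

\begin{lemma}[{\citealp[Theorem~II.13]{ds2001}; \citealp[Corollary~5.35]{vershynin2012}}]\label{lem:sv}
Let $Z$ be an $N\times s$ matrix, $s\le N$, whose rows are independent centered Gaussian vectors with covariance $\Lambda\succeq0$. For $t>0$, with probability at least $1-2\exp(-t^2/2)$,
\[
\Bigl|\,\|Zv\|-\sqrt{N\,v^\top\Lambda v}\,\Bigr|\le(\sqrt s+t)\sqrt{v^\top\Lambda v}\qquad\text{for all }v\in\R^s.
\]
\end{lemma}
The references treat $\Lambda=I$. The general case follows by applying that case to $\Lambda^{1/2}v$.

\subsection{Proof of Theorem~\ref{thm:order}}\label{app:order}

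\subsubsection{Setup}
There is nothing to prove when $d=0$, so let $d\ge1$. Put $\eta=24\sqrt{\log p/n}$ and $s_\star=\lceil32d\kappa\rceil+1\le34d\kappa$. The sample-size condition, with $c\ge70$ and $\sigma_{\max}^2<\rho\tau_\star$, gives
\begin{equation}\label{eq:small}
\eta\sqrt{s_\star}\le\frac14,\qquad \eta\rho\le\frac14,\qquad \frac{96\,d\lambda^2}{\lambda_{\min}(\Sigma)}<\frac{\tau_\star}2.
\end{equation}
Let $\hE_\ell$ denote the average over fold $\ell$, and let $\widehat\Sigma_\ell=\hE_\ell XX^\top$.

\subsubsection{Upper bound for source scores}
\begin{lemma}\label{lem:source}
With probability at least $1-5p^{-6}$, for every $f$, every $S$ with $\pa(f)\subseteq S\subseteq U_f$, and both folds,
\[
L^{(\ell)}_{f,S}<(1+\eta)\sigma_f^2+\tau_\star/2.
\]
\end{lemma}
\begin{proof}
For $s\in\{1,2,s_\star\}$, apply Lemma~\ref{lem:sv} with $t=4\sqrt{s\log p}$ to each fold and to each of the $(2p)^s\le p^{2s}$ lists of $s$ variables from $X_1,\ldots,X_p,\varepsilon_1,\ldots,\varepsilon_p$. The total failure probability is at most $4\sum_{s\ge1}p^{-6s}\le5p^{-6}$. Since $(\sqrt s+t)/\sqrt m\le\eta\sqrt s/3\le1$, squaring gives
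\begin{equation}\label{eq:sparse}
|\hE_\ell z^2-\E z^2|\le\eta\sqrt s\;\E z^2
\end{equation}
for every linear combination $z$ of at most $s$ of these variables. Fix data for which \eqref{eq:sparse} holds.

\emph{Noise.} For $a\in U_f$, the two variables $X_a/\sqrt{\Sigma_{aa}}\pm\varepsilon_f/\sigma_f$ have variance $2$. Apply \eqref{eq:sparse} to both and subtract, and apply it also to $\varepsilon_f$. This gives
\begin{equation}\label{eq:noise}
|\hE_\ell X_a\varepsilon_f|\le\sqrt2\,\eta\,\sigma_f\sqrt{\Sigma_{aa}}\le\lambda/2,
\qquad
\hE_\ell\varepsilon_f^2\le(1+\eta)\sigma_f^2.
\end{equation}

\emph{Design.} Let $M=\Sigma/4\pm(\widehat\Sigma_\ell-\Sigma)$, with either sign. By \eqref{eq:small} and \eqref{eq:sparse}, $M_{aa}\le\Sigma_{\max}/2$ for all $a$, and $y^\top My\ge0$ whenever $y$ has at most $s_\star$ nonzero entries. Given $v\ne0$, consider the random vector that equals $\operatorname{sign}(v_a)\|v\|_1$ times the $a$th coordinate vector with probability $|v_a|/\|v\|_1$. Its mean is $v$, so the sum $y$ of $s_\star$ independent copies satisfies
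\[
0\le\E\,y^\top My\le s_\star\Sigma_{\max}\|v\|_1^2/2+s_\star(s_\star-1)\,v^\top Mv.
\]
If $\|v\|_1\le4\sqrt d\,\|v\|$, then $\Sigma_{\max}\|v\|_1^2\le16d\kappa\,v^\top\Sigma v$, and hence $v^\top Mv\ge-v^\top\Sigma v/4$. The two signs give
\begin{equation}\label{eq:re}
\tfrac12v^\top\Sigma v\le v^\top\widehat\Sigma_\ell v\le\tfrac32v^\top\Sigma v
\qquad\text{whenever }\|v\|_1\le4\sqrt d\,\|v\|.
\end{equation}

\emph{Lasso.} The error $\Delta=\widehat\theta^{(\ell)}_{f,S}-B_{\cdot f}$ is supported on $U_f$. By \eqref{eq:noise}, on either fold $h$,
\begin{equation}\label{eq:loss}
\bigl|\hE_h(\varepsilon_f-X^\top\Delta)^2-\hE_h\varepsilon_f^2-\Delta^\top\widehat\Sigma_h\Delta\bigr|\le\lambda\|\Delta\|_1.
\end{equation}
Compare the Lasso objective at its minimizer and at $B_{\cdot f}$. Using \eqref{eq:loss} with $h=\ell$ and the inequality $\|B_{\cdot f}\|_1-\|B_{\cdot f}+\Delta\|_1\le2\|\Delta_{\pa(f)}\|_1-\|\Delta\|_1$, we get
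\[
R:=\Delta^\top\widehat\Sigma_\ell\Delta+\lambda\|\Delta\|_1\le4\lambda\|\Delta_{\pa(f)}\|_1\le4\lambda\sqrt d\,\|\Delta\|.
\]
Thus \eqref{eq:re} applies to $\Delta$. It gives $\lambda_{\min}(\Sigma)\|\Delta\|^2\le2R$, so $R\le32d\lambda^2/\lambda_{\min}(\Sigma)$. It also gives $\Delta^\top\widehat\Sigma_{\bar\ell}\Delta\le3\Delta^\top\widehat\Sigma_\ell\Delta$. Now \eqref{eq:noise} and \eqref{eq:loss} with $h=\bar\ell$ yield $L^{(\ell)}_{f,S}\le(1+\eta)\sigma_f^2+3R$, and $3R<\tau_\star/2$ by \eqref{eq:small}.
\end{proof}

\subsubsection{Lower bound for nonsource scores}
\begin{lemma}\label{lem:nonsource}
Fix $f\in\an(k)$ and a fold $\ell$, and let $S\subseteq U_f$ be a measurable function of $\bX_{U_f}$. With probability at least $1-2p^{-8}$,
\[
L^{(\ell)}_{k,S}\ge(1+\eta)\sigma_f^2+\tau_\star/2.
\]
\end{lemma}
\begin{proof}
Condition on $\bX_{U_f}$ and $\bX^{(\ell)}$. This fixes $S$, the fit, and its held-out predictions. The held-out residual then has law $N(\mu,wI_m)$ for some $\mu$, where $w=\Var(X_k\mid X_{U_f})$. Project it onto a hyperplane orthogonal to $\mu$, and apply Lemma~\ref{lem:sv} with $s=1$ and $t=4\sqrt{\log p}$. With probability at least $1-2p^{-8}$, the residual has norm at least $\sqrt w\,(\sqrt{m-1}-1-t)\ge\sqrt{mw}\,(1-\eta/2)$. By \eqref{eq:margin} and \eqref{eq:small},
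\[
L^{(\ell)}_{k,S}\ge(1-\eta)(\sigma_f^2+\tau_\star)\ge(1+\eta)\sigma_f^2+(1-2\eta\rho)\tau_\star\ge(1+\eta)\sigma_f^2+\tau_\star/2.\qedhere
\]
\end{proof}

\subsubsection{Completion of the proof}
For each $f$, run the ordering step on the nodes of $U_f$ alone, with the same folds, penalty, and tie rule. This run has at most $p$ prefixes, counting the empty one, and each is a function of $\bX_{U_f}$. Apply Lemma~\ref{lem:nonsource} to all pairs $f\in\an(k)$, all these prefixes, and both folds. These bounds and those of Lemma~\ref{lem:source} hold together, except with probability at most $2p^3\cdot2p^{-8}+5p^{-6}\le p^{-2}$.

Suppose that they hold and that $\widehat\pi$ is not compatible. Let $k$ be the first node selected before one of its parents, and let $S$ be the set selected before $k$. Then $S$ is ancestral. Among the ancestors of $k$ outside $S$, let $f$ come first in some compatible ordering. Then $\pa(f)\subseteq S\subseteq U_f$. Each choice that built $S$ was the best among all remaining nodes, and so also the best among the remaining nodes of $U_f$. Hence $S$ is a prefix of the run on $U_f$. The two lemmas show that $f$ has a strictly smaller score than $k$ at $S$, which contradicts the selection of $k$.\qed

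\subsection{Proof of Theorem~\ref{thm:parent}}\label{app:parent}

\subsubsection{Setup}
Label the nodes so that $1,\ldots,p$ is compatible, and let $\mathcal F_k=\sigma(\bW_1,\ldots,\bW_k)$. Fix $i$, and let $b_k,e_k,u_k$ be as in Proposition~\ref{prop:expand}. The design $D_k=\bX_{\pa(k)}$ is $\mathcal F_{k-1}$-measurable, and $\bW_k$ is independent of $\mathcal F_{k-1}$. Let $P_k$ project onto the column space of $D_k$. Given $\mathcal F_{k-1}$, the error $e_k$ is a linear function of $P_k\bW_k$, while $r_k=(I-P_k)\bW_k$. Conditionally on $\mathcal F_{k-1}$, therefore,
\begin{equation}\label{eq:ols}
e_k\sim N(0,\omega_k^2)\quad\text{and}\quad r_k\sim N\bigl(0,\sigma_k^2(I-P_k)\bigr)\quad\text{are independent}.
\end{equation}
Here $\omega_k=\sigma_k[(D_k^\top D_k)^{-1}]_{ii}^{1/2}$ if $i\in\pa(k)$, and $\omega_k=0$ otherwise. Define
\[
\alpha_k=\frac{8|b_k|}{n\sigma_k},\qquad
\beta_k=2\sigma_k\sqrt{\frac{\Omega_{ii}}n},\qquad
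\mathcal E_{ik}=\bigl\{\|r_k\|^2\ge n\sigma_k^2/4,\ \ \omega_k\le\beta_k,\ \ |e_k|\le|b_k|\bigr\}.
\]

\subsubsection{Bounds for the true-parent fits}
\begin{lemma}\label{lem:local}
$\P(\mathcal E_{ik}^c)\le4p^{-8}$ for all $i$ and $k$.
\end{lemma}
\begin{proof}
The sample-size condition gives $\sqrt{d+1}+4\sqrt{\log p}\le\sqrt n/2$. By Lemma~\ref{lem:sv}, except with probability $2p^{-8}$, we have $\|\bX v\|^2\ge n\,v^\top\Sigma v/4$ for all $v$ supported on $\pa(k)\cup\{k\}$. The residual $r_k$ equals $\bX v$ for such a $v$ with $v_k=1$, and then $v^\top\Sigma v\ge\sigma_k^2$. This gives the first condition. The other two are trivial unless $i\in\pa(k)$. In that case the identity $1/(M^{-1})_{ii}=\min_{v_i=1}v^\top Mv$, used for $M=D_k^\top D_k$ and $M=\Sigma$, gives $\omega_k\le\beta_k$. Finally, $\beta_k\le2\nu$ and \eqref{eq:thresholds} imply $|b_k|\ge B_{\min}\ge4\beta_k\sqrt{\log p}$. So $\P\{\omega_k\le\beta_k,\ |e_k|>|b_k|\}\le2p^{-8}$ by \eqref{eq:ols}.
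\end{proof}

\begin{lemma}\label{lem:tail}
$\P\bigl(\{|H_{ij}|>140\,\nu\sqrt{\log p}\}\cap\bigcap_k\mathcal E_{ik}\bigr)\le2p^{-8}$ for all $i\ne j$.
\end{lemma}
\begin{proof}
Let $\bar u_k$ and $\bar e_k$ equal $u_k$ and $e_k$ on $\mathcal E_{ik}$, and zero elsewhere. The blocks $\xi_k=(\bar u_k,\bW_k,\bar e_k)$ are adapted to $(\mathcal F_k)$. Let $F$ be the right side of \eqref{eq:expand}, viewed as a function of the $p$ blocks. It is affine in each block, and $H_{ij}=F(\xi)$ on $\bigcap_k\mathcal E_{ik}$.

\emph{One block.} If $Y$ is symmetric and $|Y|\le|Z|$ for a centered Gaussian $Z$, then
\[
\E\exp Y=\E\cosh Y\le\E\cosh Z=\exp(\Var Z/2).
\]
Condition on $\mathcal F_{k-1}$. By \eqref{eq:ols}, changing the sign of $r_k$ alone or of $e_k$ alone preserves their joint law, and it also preserves $\mathcal E_{ik}$. So each of $\bar u_k$ and $\bar e_k$ is symmetric. Moreover,
\[
|x^\top\bar u_k|\le\alpha_k|x^\top r_k|/\sigma_k,\qquad |\bar e_k|\le|e_k|\,\mathbf 1\{\omega_k\le\beta_k\}.
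\]
The conditional moment generating functions of $\bar u_k$, $\bW_k$, and $\bar e_k$ are therefore at most those of $N(0,\alpha_k^2I_n)$, $N(0,\sigma_k^2I_n)$, and $N(0,\beta_k^2)$. H\"older's inequality with three equal exponents gives \eqref{eq:dominate} for
\[
\zeta_k=\sqrt3\,(\alpha_kg_k,\ \sigma_kg_k',\ \beta_kz_k),
\]
where all $g_k,g'_k\in\R^n$ and $z_k\in\R$ are standard Gaussian, independent of one another and of the data.

\emph{The Gaussian integral.} We have
\[
F(\zeta)=\sqrt3\sum_{k\in K}\Gamma_{kj}\beta_kz_k+\sum_{k,a}A_{ka}\,g_k^\top g_a',
\qquad A_{ka}=3\alpha_k\Gamma_{aj}\sigma_a\mathbf 1\{k\in K,\ a\ne k\}.
\]
The two sums are independent. By \eqref{eq:energy}, the first is Gaussian with variance at most $12\nu^2$, and $\|A\|_F^2\le576\nu^2/n$. By rotation invariance, the second has the law of $\sum_k\mu_k\,g_k^\top g_k'$, where the $\mu_k$ are the singular values of $A$. For real $y$ with $y^2\le1/2$,
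\[
\E\exp(y\,g_k^\top g_k')=(1-y^2)^{-n/2}\le\exp(ny^2).
\]
Take $t=\pm\sqrt{\log p}/(10\nu)$, so that $t^2\|A\|_F^2\le6\log p/n\le1/2$. Lemma~\ref{lem:replace}, applied to $tF$, gives
\[
\E\exp\{tF(\xi)\}\le\E\exp\{tF(\zeta)\}\le\exp\{(6+576)\,t^2\nu^2\}\le p^6.
\]
Since $|t|\cdot140\,\nu\sqrt{\log p}=14\log p$, Markov's inequality bounds each of the two tails of $F(\xi)$ by $p^{-8}$.
\end{proof}

\subsubsection{Completion of the proof}
By Lemmas~\ref{lem:local} and~\ref{lem:tail} and by \eqref{eq:thresholds}, we have $|H_{ij}|\le(1-\delta)\tau_j$ for all $i\ne j$, except with probability at most $6p^{-6}\le p^{-2}$. Fix such data and any compatible ordering. We show that a visited node $i$ enters $\widehat T_j$ exactly when $i\in\pa(j)$, and enters $\widehat Q_j$ exactly when $i\in\an(j)$. The proof is by induction over the pairs $(i,j)$, in the order in which HOST visits them.

Suppose all decisions before $(i,j)$ are correct. Then the stored fits are the true-parent fits, and $\widehat Q_j$ consists of the ancestors of $j$ placed after $i$. Any other ancestor $k$ of $j$ is not a child of $i$, so $B^\circ_{ik}=0$. Comparing \eqref{eq:statistic} with \eqref{eq:H} gives $\widehat B^{\rm res}_{ij}=B_{ij}+H_{ij}$, whence
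\[
|\widetilde B_{ij}-B_{ij}|\le(1-\delta)\tau_j+\delta\tau_j=\tau_j.
\]
As $B_{\min}>2\tau_j$, the threshold is exceeded exactly when $i\in\pa(j)$. Next, $i$ is an ancestor of $j$ exactly when it has a child in $\an(j)\cup\{j\}$. Such a child is placed after $i$, so it lies in $\widehat Q_j\cup\{j\}$. The update of $\widehat Q_j$ is thus correct as well. This completes the induction, and $\widehat G=G$.\qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
\begin{proof}
The first two terms of \eqref{eq:rate} give the sample size required by Theorem~\ref{thm:order}. Since $\kappa,\rho\ge1$, they also give $n\ge140(d+\log p)$. If $G$ has an edge, the third term gives $\tau_j^2\le\bar c^2\nu^2\log p\le B_{\min}^2/5$, and otherwise $B_{\min}=+\infty$. In both cases \eqref{eq:thresholds} holds. Theorems~\ref{thm:order} and~\ref{thm:parent} now yield $\P\{\widehat G\ne G\}\le2p^{-2}\le p^{-1}$.
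\end{proof}

\end{document}
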